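# Must Abstractions of Continuous-Time Multi-Agent Systems Can Require Tower Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing variables from the specification of a multi-agent system (MAS) is a simple way to reduce its model. Kim, Jamroga, Penczek and Petrucci carried the may variant of this method over to real time. They left out the must variant, which serves to refute properties. We determine the cost of a complete must variant, allowing any abstraction that keeps the locations and clocks, adds no variables, and is sound by timed simulation. Deciding whether some such abstraction still reaches an error location is TOWER-complete, even if only one Boolean variable is removed. In the worst case, the size of the smallest one is a tower of exponentials whose height is linear in the number of clocks. If the abstraction must be built agent by agent, the problem is undecidable for three agents with one clock each.

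## 1 Introduction

Model checking of real-time MAS is limited mainly by the size of their state spaces. Abstraction helps in two ways. A *may* abstraction adds behaviours and can confirm universal properties. A *must* abstraction drops behaviours and can refute them [6, 11].

Jamroga and Kim [12] obtained both kinds for untimed MAS by removing variables from agent graphs. Kim, Jamroga, Penczek and Petrucci [13] extended the may abstraction to timed MAS graphs and proved it correct by a timed simulation. They did not extend the must abstraction, because its analysis of the removed variables yields at most one value per location. They also proposed to make their own analysis depend on clock zones, and asked whether the number of zones would remain manageable.

Zones look like a natural remedy for must abstraction as well, since a removed value that the location does not determine may be determined by the clocks. In this paper, we establish how far that remedy can go. We allow any abstract graph with the original locations and clocks and the retained variables, provided that the concrete graph simulates it. We ask whether such a graph can reach an error location, and prove the following.

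- There are graphs with $k$ clocks, one Boolean variable and size $k^{O(k)}$ for which the answer is yes, but only for abstractions whose size is a tower of exponentials of height $k-O(1)$. The decision problem is TOWER-hard (Theorem 1).
- For every timed MAS graph with $k$ clocks, if the answer is yes then a tower of height $O(k)$ suffices. Hence the problem is TOWER-complete (Theorem 2).
- If each abstract agent may use only its own clocks, the problem is undecidable (Theorem 3).

These results concern must abstractions. They do not limit the may abstraction of [13].

**Related Work.** Reachability in timed automata is PSPACE-complete [1], and their reachability relation is definable in linear arithmetic [5, 10]. Abstractions for falsification are studied in [3]. Our lower bound is a timed relative of the regular simple path problem, which is NP-complete on finite graphs [14]. We know of no earlier bound for our problem beyond those inherited from that problem and from reachability.

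Minimising the clocks of a timed automaton up to language equivalence is undecidable [7]. Controller synthesis with a fixed number of clocks and unbounded constants is decidable [4], but there the controller has arbitrary finite memory. The memoryless strategies of [2] do not read clocks. In our setting the discrete memory is fixed and the guards are unrestricted.

Our proofs borrow Stockmeyer's nested counters [17], the idea of following several paths in lockstep from Fortune, Hopcroft and Wyllie [9], and the classical undecidability argument for two-head automata [15].

## 2 Must Abstractions of Real-Time MAS

### 2.1 Agent Graphs and Their Models

We recall the formalism of [13]. A *clock constraint* is a conjunction of atoms $x\sim c$ and $x-y\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

A *timed agent graph* $G$ has finitely many locations, one of them initial, a set $\mathcal V$ of finite-domain variables with an initial evaluation, and a nonempty finite set $\mathcal X$ of clocks. Each location has a clock constraint as its invariant. Each edge has a guard on $\mathcal V$, a clock constraint, an optional channel label, an update of $\mathcal V$, and a set of clocks to reset. A *timed MAS graph* is a finite family of agent graphs, possibly sharing variables. Its *combined graph* is their interleaving product, with pairwise synchronisation on channels.

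A state is a triple $(l,\eta,\upsilon)$ of a location, an evaluation and a real clock valuation. Clocks start at $0$. A *delay transition* increases all clocks equally, and an *action transition* follows an enabled edge. Both require the invariants to hold at their two ends.

Constants are written in binary, and guards and updates can be evaluated in polynomial time. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Hardness for it refers to elementary reductions [16].

### 2.2 Must Abstractions

Let $W\subseteq\mathcal V$ be the variables to be removed. The *view* of a state of $G$ is obtained by forgetting their values.

**Definition 1 (Must abstraction).** Let $H$ be a timed agent graph with the locations and clocks of $G$ and the variables $\mathcal V\setminus W$. It is a *must abstraction* of $G$ if there is a relation $\mathcal R$ between the states of $H$ and those of $G$ such that:

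1. the initial states are related;
2. if $s\,\mathcal R\,s'$, then $s$ is the view of $s'$;
3. if $s\,\mathcal R\,s'$, then every delay or action transition from $s$ is matched by a transition of the same kind from $s'$, with related targets.

We say that $H$ *exposes* a location $\mathit{err}$ if some finite run of $H$ from its initial state reaches $\mathit{err}$.

This is the timed simulation of [13], which requires equal clock valuations, used in the opposite direction. The edges and invariants of $H$ are arbitrary, so the definition covers every sound refinement of variable removal by zones.

The *exposure problem* asks, given $G$, $W$ and a non-initial location $\mathit{err}$, whether some must abstraction exposes $\mathit{err}$. For a timed MAS graph, $G$ is the combined graph.

We do not require $H$ to be free of timelocks. The lower bounds hold with or without that requirement, since the abstractions built in their proofs have no timelocks and loop at $\mathit{err}$. In particular, they refute $\mathsf{AG}\,\neg\mathit{err}$ on time-divergent paths.

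## 3 A Non-Elementary Lower Bound

### 3.1 Simple Runs

An abstraction cannot distinguish two visits to the same view, so its shortest run to $\mathit{err}$ never repeats a view. We first isolate this constraint.

**Definition 2 (Walker).** A *walker* is a finite automaton with a nonempty set of clocks, a set of counters, and a label $\mathrm{lab}(q)$ for each state $q$. It has an initial state $q_0$ and a final state $q_f\neq q_0$. The final state has no outgoing transitions and shares its label with no other state.

Each transition adds $1$ to all clocks and then resets some of them. Clocks are never tested. A transition leaves each counter unchanged, or applies *inc* or *wrap* to it. In a run *modulo* $N\ge2$, *inc* adds $1$ to a value below $N-1$, and *wrap* turns $N-1$ into $0$. On other values these operations block. Clocks and counters start at $0$.

A run is *accepting* if it ends in $q_f$. Two positions of a run *collide* if they have the same label and the same clock valuation. A run is *simple* if no two distinct positions collide.

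**Lemma 1.** *From a walker $\mathcal A$ with $k$ clocks and no counters, one can construct in polynomial time a timed agent graph $G$ with $k+1$ clocks, constants at most $1$, and a single Boolean variable $w$, such that for $W=\{w\}$:*

- *(a) some must abstraction exposes $\mathit{err}$ iff $\mathcal A$ has a simple accepting run;*
- *(b) if a must abstraction reaches $\mathit{err}$ with $n$ actions, then $\mathcal A$ has a simple accepting run of length at most $n$.*

*Proof.* We first arrange that each label belongs to at most two states. List the unordered pairs of distinct states with equal labels as $p_1,\dots,p_d$. Replace each $q\ne q_f$ by a chain $(q,0),\dots,(q,d)$ without resets. The original transitions now lead from $(q,d)$ to $(q',0)$. Label $(q,j)$ by $p_j$ if $j\ge1$ and $q\in p_j$, and by itself otherwise.

If the original run has state $q_t$ and valuation $v_t$ at position $t$, the new run has valuation $(d+1)v_t+j$ at position $(t,j)$. Positions with different $j$ have different labels. Positions $(t,j)$ and $(t',j)$ collide iff $v_t=v_{t'}$ and either $q_t=q_{t'}$ or $\{q_t,q_{t'}\}=p_j$. So the new run is simple iff the original one is.

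The locations of $G$ are the new labels, and $w$ distinguishes the two states of a label. A further clock $z$ has the invariant $z\le1$. Each transition becomes an edge that also tests $z=1$ and resets $z$. The final label is $\mathit{err}$, which has a trivial invariant and an unconditional loop.

Let $H$ expose $\mathit{err}$, and take a run of $H$ to $\mathit{err}$ with the fewest actions. Its initial state and the states entered by actions are pairwise distinct. The matching run of $G$ has the same views, with $z=0$ at those points. It therefore gives a simple accepting run of the walker. This proves (b) and one half of (a).

Conversely, take a simple accepting run with labels $l_t$ and valuations $v_t$. Let $H$ have the invariants of $G$ and the loop at $\mathit{err}$. For each step $t$, add an edge from $l_t$ to $l_{t+1}$ with the guard $z=1\wedge\bigwedge_x x=v_t(x)+1$, which resets $z$ and the clocks reset in that step. By simplicity, only this edge is enabled at step $t$. So $H$ follows the given run, and $G$ simulates it. ∎

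### 3.2 One More Clock, One More Exponential

The next lemma is the core of the lower bound. A walker goes through a simulated run many times, once for each bit of the simulated counters. The ban on collisions forces these traversals to agree with each other.

**Lemma 2.** *From a walker $\mathcal A$ with $k$ clocks and at most four counters, one can construct in polynomial time a walker $\mathcal A'$ with $k+1$ clocks, three counters and $O(|\mathcal A|\log|\mathcal A|)$ states and transitions, where $|\mathcal A|$ counts those of $\mathcal A$. For every $N\ge2$, $\mathcal A'$ has a simple accepting run modulo $N$ iff $\mathcal A$ has one modulo $2^{2N-1}$. The shortest such run of $\mathcal A'$ is at least as long as that of $\mathcal A$.*

*Proof.* The walker $\mathcal A'$ has the clocks $\mathcal X$ of $\mathcal A$, a new clock $u$, and counters $\alpha_0,\alpha_1,\theta$.

**Lanes.** An accepting run of $\mathcal A'$ consists of consecutive *lanes* $i=0,\dots,2N-2$. Lane $i$ starts with $\alpha_0=\lfloor i/2\rfloor$, $\alpha_1=\lceil i/2\rceil$ and $\theta=0$. Distinct lanes with the same $\alpha_\sigma$ are adjacent. Lanes $i$ and $i+1$ have the same $\alpha_\sigma$ iff $i+\sigma$ is even.

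The finite control stores a state $q$ of $\mathcal A$, bit $i$ of each counter of $\mathcal A$, and the parity $\pi$ of $i$. It also stores whether the lane is the first, and a guess whether it is the last.

**Rounds.** A lane is a sequence of *rounds*. In a round, $\mathcal A'$ guesses a transition $\delta$ leaving $q$ and an incoming carry for each counter. Adding this carry to the stored bit gives a new bit and an outgoing carry. In the first lane, the incoming carry must be $1$ iff $\delta$ applies *inc* or *wrap* to the counter. In the last lane, the outgoing carry must be $1$ iff $\delta$ applies *wrap*.

The round then performs the following two phases, first for $\sigma=0$ and then for $\sigma=1$.

- *Rotation.* Advance $\alpha_\sigma$ and $\theta$ cyclically and together until $\theta$ wraps. Reset $u$ in the step where $\alpha_\sigma$ wraps. This takes $N$ steps, restores both counters, and leaves $u=\alpha_\sigma$.
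- *Broadcast.* Take one step for each bit of a message. The message encodes $\delta$ with the outgoing carries if $i+\sigma$ is even, and $\delta$ with the incoming carries otherwise. We use a fixed injective encoding of length $d=O(\log|\mathcal A|)$.

One further step closes the round. If $\delta$ does not enter $q_f$, this step resets the clocks that $\delta$ resets and stores the new state and bits.

If $\delta$ enters $q_f$, the step ends the lane. In a lane not guessed to be last, it resets $\mathcal X$, restores $q_0$ and zero bits, and applies *inc* to $\alpha_1$ for even $i$ and to $\alpha_0$ for odd $i$. In a lane guessed to be last, it requires $i$ to be even, applies *wrap* to $\alpha_1$, and enters the final state. Thus an accepting run has exactly $2N-1$ lanes.

**Labels.** Positions in a round have the label $(\mathrm{lab}(q),\pi)$, with one exception. The position after a broadcast step for a bit $\beta$ has the label $(\mathrm{lab}(q),\pi\oplus\beta)$.

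A round has $D=2N+2d+1$ steps. Suppose that the transitions guessed in a lane give the valuation $v_t$ of $\mathcal A$ before round $t$. Then at offset $\tau\in[0,D)$ of that round, the clocks $\mathcal X$ have the values $Dv_t+\tau$. These values determine both $v_t$ and $\tau$.

**From $\mathcal A'$ to $\mathcal A$.** Take a simple accepting run of $\mathcal A'$. Suppose that lanes $i$ and $i+1$ have guessed the same transitions before round $t$, and choose $\sigma$ with $i+\sigma$ even. In their broadcasts for $\sigma$ in round $t$, the two lanes have the same state $q$ and the same values of all clocks, including $u$. Their parities differ. So they collide as soon as their message bits differ, and hence their messages are equal.

By induction, all lanes guess the same transitions and pass on the carries correctly. They therefore describe an accepting run of $\mathcal A$ modulo $2^{2N-1}$, which is no longer than the run of $\mathcal A'$. If its positions $t\neq t'$ collided, then so would the positions at offset $N$ of rounds $t$ and $t'$ in lane $0$.

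**From $\mathcal A$ to $\mathcal A'$.** Let all lanes follow a simple accepting run of $\mathcal A$ with the correct carries. Suppose that two positions collide. They have the same $\tau$, $v_t$ and $\mathrm{lab}(q)$, and so the same round number $t$. Thus they lie in different lanes $i$ and $i'$.

The clock $u$ is reset once in each rotation and nowhere else. Before its first reset we are in round $0$ of lane $0$, and $u=\tau$. This cannot happen in another lane, because $u$ is never reset at offset $0$. So at both positions, $u$ was last reset in the same step of corresponding rotations, say for $\sigma$.

If these rotations lie in lanes $i$ and $i'$, those lanes have the same $\alpha_\sigma$. Otherwise they are the last rotations of lanes $i-1$ and $i'-1$, which then have the same $\alpha_1$. In both cases $|i-i'|=1$, so the parities differ, and the labels can agree only in a broadcast. But then the first case applies and the broadcast is the one for $\sigma$. The two lanes send the same message there, so their labels differ, a contradiction. ∎

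### 3.3 Hardness

**Theorem 1.**

*(a) For every $k\ge3$ there is a timed agent graph of size $k^{O(k)}$, with $k$ clocks, constants at most $1$ and one Boolean variable $w$, with the following properties. Some must abstraction removing $w$ exposes $\mathit{err}$. Every such abstraction needs at least $\exp_{k-2}(2)$ actions to reach $\mathit{err}$, and has size $\exp_{k-3}(2)^{\Omega(1)}$.*

*(b) The exposure problem is TOWER-hard, even for one agent with one Boolean variable. For each fixed number $k\ge4$ of clocks, it is $(k-3)$-EXPSPACE-hard.*

*Proof.* Start from a walker $\mathcal A$ with at most four counters and one clock that is never reset. All its runs are simple. Let $h=k-2$, choose $N_0\ge2$, and put $N_{j+1}=2^{2N_j-1}$. Then $N_h\ge\exp_h(N_0)$.

Apply Lemma 2 $h$ times, store the three resulting counters modulo $N_0$ in the finite control, and apply Lemma 1. The resulting graph has $k$ clocks and size polynomial in $N_0\,|\mathcal A|\,(h+\log|\mathcal A|)^{O(h)}$. Some must abstraction of it exposes $\mathit{err}$ iff $\mathcal A$ has an accepting run modulo $N_h$.

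For (a), let $N_0=2$, and let $\mathcal A$ increment a counter until it wraps. Its accepting run has length $N_h$, which gives the bound on actions. By the region construction [1], a variable-free graph of size $s$ that reaches $\mathit{err}$ does so within $2^{s^{O(1)}}$ actions. This gives the bound on size.

For (b), we use that a Turing machine working in space $S$ is simulated by a three-counter machine with counters bounded by $2^{O(S)}$ [8]. A walker modulo $N$ can test and decrement a counter $c$ with the help of a fourth counter that holds $0$. It advances both counters $N-1$ times and then wraps the fourth one. If $c$ wrapped on the way, it was positive and has been decremented. Otherwise it was $0$, and one *wrap* restores it.

For fixed $h$, a polynomial $N_0$ thus suffices to simulate space $\exp_{h-1}(n^{O(1)})$. Letting $h$ be an elementary function of the input length gives an elementary reduction from any problem in TOWER. ∎

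The concrete graphs in (a) reach $\mathit{err}$ within $k^{O(k)}$ actions, because they test no clock other than $z$. The whole blow-up comes from removing one bit.

## 4 A Matching Upper Bound

We now treat arbitrary graphs in continuous time, with diagonal constraints and invariants.

### 4.1 Consistent Runs

We use regions [1] without a maximal constant. A *region* is given by the integer parts of all clocks and by a *shape*, which records the order of the fractional parts and which of them are zero.

Every region is defined by a clock constraint and has a unique immediate time successor. It has an immediate predecessor iff no clock is zero, and that predecessor is unique. The shape determines the next shape and which integer parts grow. We write $r\le r'$ if $r'$ is reachable from $r$ by a delay.

**Definition 3 (Region automaton).** A *region automaton* has a finite set $Q$ of states, each with a shape and a *colour*. Some states are final, and some states with the shape of the zero valuation are initial. A transition is either a *time step* to the successor region or a *reset* of a possibly empty set of clocks, and it changes the shape accordingly.

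Every path from an initial state is a *run*, and it determines a region at each position. A run is *consistent* if positions with the same region have the same colour.

**Lemma 3.** *From $G$, $W$ and $\mathit{err}$, one can compute in elementary time a region automaton that has a consistent accepting run iff some must abstraction exposes $\mathit{err}$. Such a run of length $n$ yields an abstraction of size polynomial in $n+|G|$.*

*Proof.* Write the states of $G$ as $(\ell,w,\upsilon)$, where $w$ evaluates $W$ and $\ell$ comprises the location and the other variables.

A state of the automaton is a triple $(\ell,\rho,S)$. Here $\rho$ records the shape and the truth values of all atomic constraints with constants up to the largest one in $G$. The colour $S$ maps every possible $\ell$ to a set of evaluations of $W$. Initial states have the initial $\ell_0$ and $\rho$, and satisfy $w_0\in S(\ell_0)$ for the initial evaluation $w_0$. Final states are those at $\mathit{err}$.

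The transitions from $(\ell,\rho,S)$ to $(\ell',\rho',S')$ update $\rho$ and are subject to the following conditions.

- A time step requires $\ell'=\ell$, the invariant of $\ell$ at both ends, and $S\subseteq S'$ pointwise.
- A reset of $Y$ requires that for each $w\in S(\ell)$ there is $w'\in S'(\ell')$ such that $G$ has the action transition $(\ell,w,\upsilon)\to(\ell',w',\upsilon[Y:=0])$ for $\upsilon$ described by $\rho$.

Let $H$ expose $\mathit{err}$, with simulation $\mathcal R$. Both graphs respect region equivalence, so we may assume that $\mathcal R$ depends only on the region of the common valuation. Let $S_r(\ell)$ contain $w$ if $(\ell,\upsilon)\,\mathcal R\,(\ell,w,\upsilon)$ for some $\upsilon$ that lies in a region $r'\le r$ and satisfies the invariant of $\ell$ in $H$.

These sets grow along time steps. If $r$ satisfies that invariant, then by simulation of delays $S_r(\ell)$ consists exactly of the values related at $r$. Split a run of $H$ to $\mathit{err}$ into time steps and resets, and colour each region $r$ by $S_r$. The result is a consistent accepting run.

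Conversely, take a consistent accepting run, and let $S_r$ be the colour of each visited region $r$. A region with a predecessor is first entered from that predecessor. Hence, if $r'\le r$ and $r$ is visited, then $r'$ is visited and $S_{r'}\subseteq S_r$.

Give $H$ the invariants of $G$ and one edge for each reset in the run, enabled exactly at its source $\ell$ and source region. Relate $(\ell,\upsilon)$ to $(\ell,w,\upsilon)$ if $w\in S_{r'}(\ell)$ for some visited $r'\le r$, where $r$ is the region of $\upsilon$. Delays preserve this relation. Actions are matched, by the inclusion above and the condition on resets. Finally, $S(\ell)$ stays nonempty along the run, so all invariants hold and $H$ can follow the run to $\mathit{err}$. ∎

### 4.2 Schemes

Fix a region automaton with state set $Q$ and $k$ clocks. We cannot shorten a consistent run by cutting out cycles, because regions that were different may become equal. Instead, we mark places where the run can be pumped and treat the pumped amounts as unknowns. We then shorten the marked run, and choose the amounts last.

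For a set $O$ of clocks, the *$O$-line* of a region consists of the truth values of all constraints $x-y\sim c$ with $x,y\in O$. It stays fixed while no clock of $O$ is reset.

**Definition 4 (Mark).** A *mark* is placed at a position $t$ entered by a time step. It consists of a nonempty set $O$ of clocks and a cycle $\lambda$ of the automaton at the state of $t$, such that:

- the clocks of $O$ are strictly larger than the others, and the smallest of them, called *pivots*, have an integer value $b$;
- executed from $t$, the cycle resets no clock of $O$, adds some $p\ge1$ to their integer parts, and restores the integer parts of the other clocks;
- the pivots reach $b+p$ only in the last step of $\lambda$.

The *tail* of the mark is the infinite sequence of positions obtained by repeating $\lambda$ from a copy of $t$. Positions of the run itself are called *ordinary*.

The clocks of $O$ are *tainted* from position $t$ until their next reset. At ordinary positions, tainted clocks are strictly larger than untainted ones. The *key* of a mark consists of $O$, its $O$-line, and the set of clocks tainted at $t-1$.

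The *history* of an ordinary position is empty if no clock is tainted there. Otherwise it is the history of the previous position, extended by the key if the position is marked. Positions in the tail of a mark at $t$ are given the history and the tainted set of $t-1$. Two positions *coincide* if they have the same history, tainted set and region.

**Definition 5 (Scheme).** A *$K$-scheme* is an accepting run with at most one mark per position, such that:

- **(S1)** Pivots are untainted just before their mark. The following are all at most $K$: the values $b$ and $p$, the lengths of the cycles, the integer parts of untainted clocks at ordinary positions, and the integer parts of clocks outside $O$ in tails.
- **(S2)** Marks with the same history have the same $b$ and $p$.
- **(S3)** Coinciding positions, ordinary or in tails, have the same colour. Distinct coinciding ordinary positions have different states.

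By (S1), the set $O$ of a mark contains all clocks tainted just before it.

**Lemma 4.** *If there is a consistent accepting run, then there is a $K$-scheme with $K\le\exp_{O(k)}(|Q|)$.*

*Proof.* Take a shortest consistent accepting run. It repeats no pair of a state and a region. Put
$$K_0=0,\qquad m_j=|Q|(K_j+1)^k,\qquad K_{j+1}=2K_j+(m_j+1)(K_j+m_j^{m_j}+1).$$
We place marks in stages $j=0,\dots,k-1$. Before stage $j$, the following invariant holds at every position: for $1\le i\le j$, the $i$-th smallest clock is tainted or has integer part at most $K_i$.

**Stage $j$.** Call a position *$j$-active* if its $(j+1)$-st smallest clock $x$ is not tainted by earlier stages and has integer part above $K_j$. That integer part is the *height* of the position. By the invariant, the $j$ smallest clocks have integer parts at most $K_j$. Let $O$ be the set of the other $k-j$ clocks.

Suppose that $x$ already had integer part above $K_j$ at the previous position. It was untainted there, so by the invariant at least $j$ clocks were strictly smaller. No clock of $O$ was smaller, since the step resets none of them. Hence the previous position is $j$-active with the same $O$.

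The $j$-active positions therefore split into intervals, which we call *passes*. A pass starts when $x$ reaches $K_j+1$, and it keeps a fixed set $O$ and a fixed $O$-line.

Fix $O$ and an $O$-line. The first positions of its passes differ in their state or in the integer parts outside $O$, so there are at most $m_j$ passes. Split the heights in $(2K_j,K_{j+1}]$ into $m_j+1$ equal blocks. In some block no pass ends.

For each pass crossing this block and each height, record the state and the integer parts outside $O$ at the first position of that height. Among the last $m_j^{m_j}+1$ heights of the block, two heights $a<b$ have the same record in every such pass. Moreover,
$$b-K_j>K_j,\quad\text{and no pass on this line ends at a height in }[b-K_j,b].\tag{1}$$

In each crossing pass, mark the first position of height $b$. Its cycle is the part of the pass since the first position of height $a$, so $p=b-a$. Doing this for all $O$ and all lines establishes the invariant for $j+1$. A marked position is not active in later stages, so it is marked only once.

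**Conditions (S1) and (S2).** Consider a pivot just before a mark of stage $j$. Earlier stages do not taint it, as the position is active. Stage $j$ does not, as the pass began when the pivot reached $K_j+1$ and contains only one mark. Later stages taint only clocks above $K_{j+1}\ge b$.

A cycle of stage $j$ has length at most $m_jK_{j+1}$. So (S1) holds with $K=m_kK_k$. Condition (S2) holds because $a$ and $b$ depend only on $O$ and the line.

**Condition (S3).** It holds for two ordinary positions by the choice of the run. Three cases remain.

*A tail of stage $j$ and an ordinary position.* If they coincide, the ordinary position has an untainted pivot and is $j$-active on the same line, at height at least $b$. But its pass was marked at height $b$, which taints the pivot. So they do not coincide.

*Two tails of stage $j$.* Coinciding positions have the same $O$ and line, and hence the same $a$ and $b$. Lower the clocks of $O$ by the multiple of $p$ that brings the height into $[a,b)$. This gives two ordinary positions with a common region and with the states of the two tail positions. So the colours agree.

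*Tails of stages $j<j'$.* Suppose that they have coinciding positions. Let the first mark be at $t$ with set $O$ and pivot $x$. Let the second have set $O'$, pivot $x'$ and value $b'$. In the common region, $O'\subsetneq O$ and $x\notin O'$, so $x<K_{j'}+1$ while $x'\ge b'$. Less than $K_{j'}$ time has therefore passed in the first tail, and $x'\ge b'-K_{j'}$ at position $t-1$.

The clock $x'$ is untainted at $t-1$, because the two tails have the same tainted set. Thus $t-1$ is $j'$-active on the line of the second mark, at a height in $[b'-K_{j'},b')$. The mark at $t$ taints $x'$ and ends that pass. This contradicts (1). ∎

### 4.3 Shortening and Pumping

**Lemma 5.** *A shortest $K$-scheme has length elementary in $K+|Q|+k$.*

*Proof.* Let $m=|Q|(K+1)^k$. By (S3), at most $m$ ordinary positions have empty history. So there are at most $m$ *excursions*, that is, maximal intervals of positions with nonempty history. The *snapshot* of a position consists of its state and the integer parts of its untainted clocks.

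By (S2), all marks with history $h$ have the same integer parts on their set $O$. At positions with history $h$, subtract these numbers from the integer parts of the tainted clocks to obtain *relative values*. Within one history, coincidence of positions and equality of the keys of the following marks depend only on snapshots, tainted sets and relative values.

**Histories are short.** The *type* of a nonempty history $h$ consists of its last set $O$ and, for each excursion, the snapshot at its mark with history $h$, if it has one. There are at most $2^k(m+1)^m$ types.

Suppose that $h$ is a proper prefix of a history $h'$ of the same type. Then the same excursions contain both. In each of them, delete everything after the mark of $h$, up to and including the mark of $h'$. The position marked for $h$ takes over the role of the one marked for $h'$.

All remaining snapshots, tainted sets and relative values are unchanged, and the prefix $h'$ is renamed to $h$. The renaming causes no clash, since the other positions whose history extends $h$ but not $h'$ are gone. We obtain a shorter scheme. So histories have length at most $2^k(m+1)^m$, and their number is elementary.

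**Relative values are small.** Fix a nonempty history $h$ and an ordering of the clocks. The *age* of a position with history $h$ is the relative value of its first tainted clock. At any position, relative values differ by at most $1$, since each rounds the time elapsed since the mark.

In each excursion, the positions with history $h$ form at most $k$ *stretches* with a constant tainted set. Along a stretch, the age grows in steps of $0$ or $1$. Call the first and last ages of the stretches *critical*. There are at most $2km$ critical ages, and $0$ is one of them.

Suppose that consecutive critical ages $c<c'$ satisfy $c'-c>K+6+m^m$. Every excursion that exceeds age $c$ has exactly one stretch crossing from $c$ to $c'$. Choose ages $e<e'$ in $[c+K+5,c')$ such that each crossing stretch has equal snapshots at its first positions of age $e$ and of age $e'$. Delete the steps between these positions.

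Call the remaining ordinary positions with history $h$ *early* if their age is below $e$, and *late* otherwise. Classify each tail like the position preceding its mark. The deletion lowers all late relative values by $e'-e$ and changes no others. So we need only compare early objects with late ones.

Early ordinary positions have age below $e$, whereas late positions still have age at least $e$. For early tails, consider the age minus the largest integer part of an untainted clock, taking the latter as $0$ if there is none. This quantity is at most $c+1$ throughout an early tail, because the pivot grows with the age. It is at least $e-K-2\ge c+3$ at all late positions, including late tails. So no new coincidences arise.

Similarly, the key of a following mark determines its age minus its value $b$. This is at most $c$ for early marks and at least $e-K$ for late marks. So early and late keys differ both before and after the deletion. We again obtain a shorter scheme.

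Hence ages are at most $2km(K+6+m^m)$. By (S3), each history has an elementary number of ordinary positions. ∎

**Lemma 6.** *A $K$-scheme of length $n$ yields a consistent accepting run of length elementary in $n+K$.*

*Proof.* Let $C=n+K+2$. List the nonempty histories in order of nondecreasing size of their last set $O$. In this order, let $M_h$ be the least multiple of the period $p$ of $h$ that exceeds $3C$ plus the sum of all earlier $M_g$. Then
$$\text{different sets of histories have }M\text{-sums that differ by more than }3C.\tag{2}$$

At each mark with history $h$, insert $M_h/p$ copies of its cycle. The *inserted* positions form a prefix of the tail and precede the marked position. The new run is accepting and has elementary length. We show that it is consistent.

For a position $P$ of the new run, let $\nu_P(y)$ be the integer part of the clock $y$ at the corresponding ordinary or tail position. Let $\Gamma_P(y)$ be the set of histories of the marks that have tainted $y$ since its last reset. The actual integer part of $y$ is
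$$\nu_P(y)+\sum_{h\in\Gamma_P(y)}M_h.$$
The sets $\Gamma_P(y)$ determine the tainted set of $P$. They also determine its history, which is their longest member, or empty if they have none.

Let $P$ and $P'$ have the same actual region.

*Claim. If $P$ is inserted at a mark with pivot $x$, then $\Gamma_{P'}(x)=\varnothing$.*

Let that mark have history $f$, set $O_f$ and value $b$. At $P$ we have $x<b+M_f$. Suppose that $g$ is the shortest member of $\Gamma_{P'}(x)$, with set $O_g$. Then $M_g<b+M_f$, so $g$ is not listed after $f$, and $|O_g|\le|O_f|$.

Every clock at least as large as $x$ at $P'$ belongs to $O_g$ and has not been reset since the mark of $g$. This applies to all clocks of $O_f$. Hence $O_f=O_g$, and in the new run the two marks lie on the same $O_f$-line.

The clock $x$ is untainted just before both marks. So for $y\in O_f$, the actual value of $\lfloor y-x\rfloor$ at either mark is its value in the scheme plus the $M$-sum of $\Gamma(y)$ just before that mark. The values in the scheme have absolute value at most $C$. By (2), the sets $\Gamma(y)$ agree, and then so do the two lines in the scheme.

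The two marks thus have the same preceding history and the same key, so $f=g$. By (S2), $x\ge b+M_f$ at $P'$. This contradiction proves the claim.

We next show that $|\nu_P(y)-\nu_{P'}(y)|\le3C$ for all $y$. This is clear if all these numbers are at most $3C$. Otherwise one of the positions, say $P$, is inserted and has a pivot $x$ with $\nu_P(x)>2C$. By the claim, $\nu_{P'}(x)=\nu_P(x)$. So $P'$ is also inserted, and $x$ belongs to the set $O$ of its mark.

At each of the two positions, the clocks of its set $O$ have $\nu$-values within $C$ of $\nu(x)$, and the other clocks have actual integer parts at most $K$. So both sets $O$ consist of the clocks whose actual integer part exceeds $C$. They are equal, and the inequality follows.

By (2), $\Gamma_P=\Gamma_{P'}$, and hence $\nu_P=\nu_{P'}$. The corresponding positions of the scheme coincide, so by (S3) they have the same colour. ∎

**Theorem 2.** *Let $G$ be a timed agent graph, or the combined graph of a timed MAS graph, with $k$ clocks and given by an input of size $n$. If some must abstraction exposes $\mathit{err}$, then one of size $\exp_{O(k)}(n)$ does. The exposure problem is TOWER-complete, and it is elementary for each fixed number of clocks.*

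*Proof.* By Lemmas 4–6, if the automaton of Lemma 3 has a consistent accepting run, then it has one of length $\exp_{O(k)}(n)$. Lemma 3 gives the size bound. Trying all runs up to that length costs one more exponential. Hardness is Theorem 1. ∎

## 5 Modular Abstractions

The method of [13] transforms each agent separately. We now impose the same restriction.

**Definition 6 (Modular must abstraction).** A must abstraction of the combined graph of $G^1,\dots,G^n$ is *modular* if it is the combined graph of some $H^1,\dots,H^n$, where $H^i$ has the locations, clocks, channels and retained variables of $G^i$.

**Theorem 3.** *It is undecidable whether some modular must abstraction exposes $\mathit{err}$. This holds for three agents with one clock each, when two local Boolean variables are removed. No computable function of the input size bounds the size of a smallest such abstraction.*

*Proof.* Consider finite automata over the instructions $\mathit{tick}$, $\mathit{rew}_i$ and $\mathit{check}_i(a)$, for $i\in\{1,2\}$ and $a\in\{0,1\}$. They control two tapes whose heads start at $0$. The instruction $\mathit{tick}$ advances both heads, and $\mathit{rew}_i$ returns head $i$ to $0$. A word is *valid* if it never checks both bits at the same cell of the same tape.

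It is undecidable whether such an automaton accepts a valid word. Given a Turing machine, the automaton guesses a word $c_0\#c_1\#\cdots c_n\#\dashv$, coded in binary blocks of fixed length, and checks it on both tapes. It verifies that the $c_j$ are configurations padded with blanks, that $c_0$ is initial, and that $c_n$ is halting.

It then rewinds tape 1, reads it through the first $\#$, and rewinds tape 2. Reading both tapes until tape 1 shows $\dashv$, it verifies that the separators are aligned and that each $c_{j+1}$ follows from $c_j$. A valid accepted word exists iff the machine halts.

We implement such an automaton by a controller and two tape agents. They have no channels and share a variable $s\in\{0,1,\mathit{read}_1,\mathit{read}_2,\mathit{rew}_1,\mathit{rew}_2\}$, initially $0$.

Tape agent $i$ has a clock $x_i$, a local bit $w_i$, and locations *idle* and *busy*. When $s=\mathit{read}_i$, it moves from *idle* to *busy* and sets $w_i$ arbitrarily. It returns with the update $s:=w_i$. When $s=\mathit{rew}_i$, it resets $x_i$ and sets $s:=0$. Let $W=\{w_1,w_2\}$.

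The controller runs the automaton. It uses its clock to spend exactly one time unit on each $\mathit{tick}$ and no time on other instructions, so that $x_i$ is the position of head $i$. For $\mathit{rew}_i$, it sets $s:=\mathit{rew}_i$ and waits for $s=0$. For $\mathit{check}_i(a)$, it sets $s:=\mathit{read}_i$, waits for an answer, and continues only if the answer is $a$. It enters $\mathit{err}$ on acceptance, and a rejecting sink if it cannot continue. Both sinks let time pass and have loops.

Suppose that a modular must abstraction exposes $\mathit{err}$. Its run spells an accepted word. If this word is not valid, then some $H^i$ leaves *busy* once with answer $0$ and once with answer $1$, at the same values of $s$ and $x_i$. These values are all that $H^i$ can test, so both edges are enabled on both occasions. A related concrete state has just one value of $w_i$ and cannot match both. Hence the word is valid.

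Conversely, take a valid accepted word. Let $u_i(j)$ be the bit checked at cell $j$ of tape $i$, or $0$ if there is none. Keep the controller, remove $w_i$, and let $H^i$ leave *busy* with the answer $u_i(x_i)$. This needs finitely many edges, since $u_i$ is eventually $0$. No time passes while an agent is busy, so the concrete system simulates this one by choosing $w_i=u_i(x_i)$. The abstraction can follow the word to $\mathit{err}$.

Finally, whether a given graph is a must abstraction exposing $\mathit{err}$ can be decided on the finite region graph for the constants of both graphs. A computable size bound would therefore make the problem decidable. ∎

## 6 Conclusions

We have determined the cost of complete must abstraction by variable removal in timed MAS graphs, for reachability of an error location. With access to all clocks, the worst-case size is a tower of height $\Theta(k)$. With access only to each agent's own clocks, there is no computable bound. A method with elementary running time must therefore miss some errors that a must abstraction could expose, or work outside Definition 1.

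The second option deserves attention. In the graphs of Theorem 1, one additional clock that is never reset makes every run simple and allows an abstraction of polynomial size. The tower thus depends on keeping exactly the concrete clocks, as timed simulation requires.

Two questions remain open. Our bounds on the height of the tower agree only up to a constant factor. Also, our upper bound does not cover the variant in which the abstraction must be free of timelocks.

## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.

[2] J. Arias, W. Jamroga, W. Penczek, L. Petrucci and T. Sidoruk. Strategic (Timed) Computation Tree Logic. *AAMAS*, 2023.

[3] T. Ball, O. Kupferman and G. Yorsh. Abstraction for falsification. *CAV*, 2005.

[4] L. Clemente, S. Lasota and R. Piórkowski. Timed games and deterministic separability. *ICALP*, 2020.

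[5] H. Comon and Y. Jurski. Timed automata and the theory of real numbers. *CONCUR*, 1999.

[6] D. Dams, R. Gerth and O. Grumberg. Abstract interpretation of reactive systems. *ACM TOPLAS* 19(2), 1997.

[7] O. Finkel. Undecidable problems about timed automata. *FORMATS*, 2006.

[8] P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.

[9] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10(2), 1980.

[10] M. Fränzle, K. Quaas, M. Shirmohammadi and J. Worrell. Effective definability of the reachability relation in timed automata. arXiv:1903.09773, 2019.

[11] P. Godefroid, M. Huth and R. Jagadeesan. Abstraction-based model checking using modal transition systems. *CONCUR*, 2001.

[12] W. Jamroga and Y. Kim. Practical abstraction for model checking of multi-agent systems. *KR*, 2023. See also arXiv:2202.12016.

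[13] Y. Kim, W. Jamroga, W. Penczek and L. Petrucci. Practical abstractions for model checking continuous-time multi-agent systems. *AAMAS*, 2025. arXiv:2503.12976.

[14] A. O. Mendelzon and P. T. Wood. Finding regular simple paths in graph databases. *SIAM Journal on Computing* 24(6), 1995.

[15] A. L. Rosenberg. On multi-head finite automata. *IBM Journal of Research and Development* 10(5), 1966.

[16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.

[17] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
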